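\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{definiti}{Definition}
\newtheorem{exam}{Example}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\aff}{\operatorname{aff}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\cco}{\overline{\operatorname{co}}}
\newcommand{\N}{\mathrm{N}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The exact range of validity of the weighted formulas\\ for the subdifferential of a convex supremum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

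\begin{abstract}
Caro and Hantoute proposed formulas for the subdifferential of an arbitrary supremum of convex functions, and for the normal cone to its domain, in which each function enters through an $\eps$-subdifferential weighted according to its gap from the supremum. We show that these formulas are false in general, and we determine where they are true.

For proper lower semicontinuous data on a locally convex space, the normal cone formula holds at a point for all families with a given domain if and only if the cone of feasible directions is dense or contains an open half-space. In Banach spaces the subdifferential formula has the same criterion, with the added requirement that the domain affinely span the space. Hence, in $\R^n$, both formulas hold outside a set of dimension at most $n-2$ whenever the domain has interior points. This is sharp. Every nonempty closed convex subset of a separable Banach space is the domain of a supremum for which the formulas fail at all points whose normal cone is not contained in a ray. At these points the subdifferential is not even determined by the $\eps$-subdifferentials whose tolerances are bounded by prescribed functions of the gaps.

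Finally, in $\R^n$, $n\ge2$, we characterize the classes of finite convex functions, stable under scaling, translations and affine perturbations, for which the formulas hold at every point as soon as the domain has interior points. These classes include the convex polynomials of bounded degree, and for them gradients can replace the $\eps$-subdifferentials.
\end{abstract}

\noindent\textbf{Keywords:} Supremum of convex functions, subdifferentials, normal cone to the domain, smooth boundary points, optimality conditions

\section{Introduction}

A supremum rule expresses the subdifferential of $f:=\sup_{t\in T}f_t$ through the convex functions $f_t$. Such rules underlie the optimality conditions of convex programs with infinitely many constraints, and the other rules of convex calculus can be derived from them \cite{CHLBook,HLZ}. The early results concern suprema that are continuous at the reference point \cite{IL,Val}, or finite families \cite{Br}. In general, the functions that are far from active also matter, because they shape the domain of $f$.

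Let the $f_t$ be proper, lower semicontinuous and convex on a locally convex space $X$, and let $x\in\dom f$. We call $g_t:=f(x)-f_t(x)$ the \emph{gap} of $f_t$ at $x$, and we put
\[
T_\eps(x):=\{t\in T:g_t\le\eps\},\qquad A_\eps(x):=\bigcup_{t\in T_\eps(x)}\partial_\eps f_t(x).
\]
Hantoute, L\'opez and Z\u{a}linescu \cite[Theorem 4]{HLZ} proved that
\begin{equation}\label{hlz}
\partial f(x)=\bigcap_{\eps>0,\ L}\cco\bigl(A_\eps(x)+\N_{L\cap\dom f}(x)\bigr),
\end{equation}
where $L$ runs over the finite-dimensional subspaces containing $x$. The normal cones in \eqref{hlz} are not part of the data. The formulas of \cite{HS,PA} avoid them, but use sets $\partial_\delta f_t(x)$ with arbitrarily large tolerances $\delta$.

Correa, Hantoute and L\'opez \cite{CHL21} removed both drawbacks when $T$ is compact and the maps $t\mapsto f_t(z)$, $z\in X$, are upper semicontinuous. Their device is to multiply the non-active functions by the weights
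\begin{equation}\label{rho}
\rho_{t,\eps}:=\frac{\eps}{\max\{2g_t-\eps,\ \eps\}}.
\end{equation}
Caro and Hantoute \cite{CH} asked whether this can be done for arbitrary families. With weights $\alpha_{t,\eps}$ such as \eqref{rho}, and with
\[
B_\eps(x):=\bigcup_{t\in T\setminus T_\eps(x)}\partial_\eps(\alpha_{t,\eps}f_t)(x),
\]
their Theorems 6 and 12 assert that, with no further assumption,
\begin{align}
\N_{\dom f}(x)&=R_\eps(x):=\bigl[\cco\bigl(A_\eps(x)\cup B_\eps(x)\bigr)\bigr]_\infty\quad\text{for every }\eps>0,\tag{N}\label{N}\\
\partial f(x)&=S(x):=\bigcap_{\eps>0}\cco\bigl(A_\eps(x)+\eps(B_\eps(x)\cup\{\theta\})\bigr).\tag{S}\label{S}
\end{align}

Both assertions fail, already for the functions $k^3y^2-k^2y$, $k\ge1$, on the real line (Example \ref{ex1}). The question of \cite{CH} is therefore open again, and the purpose of this paper is to settle it. The answer is that the formulas are saved by smoothness, either of the domain or of the data.

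\begin{itemize}
\item \emph{Conditions on the domain.} Fix the domain $D$ and a point $x\in D$, and let $K:=\R_+(D-x)$. Formula \eqref{N} holds at $x$ for all families with $\dom f=D$ if and only if $K$ is dense or contains an open half-space (Theorem \ref{thmN}). In a Banach space, \eqref{S} holds for all these families if and only if, in addition, $\aff D=X$ (Theorem \ref{thmS}). When $\inte D\ne\emptyset$, the good points are thus the interior points and the smooth boundary points. In $\R^n$ they include almost every boundary point that belongs to $D$ (Corollary \ref{corae}).

\item \emph{Sharpness.} For every nonempty closed convex set $D$ in a separable Banach space, a single sequence with supremum $\I_D$ makes $R_\eps(x)$ lie in a ray at all points $x\in D$ at once. Moreover, for any bound on the tolerances that is prescribed in terms of the indices and the gaps, the sequence can be chosen so that the corresponding data do not determine $\partial f(x)$ wherever $\N_D(x)$ is not contained in a ray (Theorem \ref{thmsharp}, Corollaries \ref{corexact} and \ref{corno}). No other choice of gap-dependent weights can therefore repair the formulas.

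\item \emph{Conditions on the data.} Suppose that $f$ is continuous at some point and that the $f_t$ belong to a $C^1$-compact class (Definition \ref{defC}), such as the continuous convex polynomials of degree at most $d$. Then both formulas hold on all of $\dom f$, and remain true with gradients in place of $\eps$-subdifferentials (Theorem \ref{thmC}). In $\R^n$, $n\ge2$, $C^1$-compactness is also necessary, among classes that contain the affine functions and are stable under scaling, translations and affine perturbations (Theorem \ref{thmCconv}).
\end{itemize}

The compact case treated in \cite{CHL21} is not affected by our counterexamples. From that paper we take the method of studying $R_\eps(x)$ through the domain of a support function. The easy inclusions of Lemma \ref{lemeasy} are essentially those of \cite{CHL21,CH}. Conditions involving only gradients at the reference point, for arbitrary index sets, appear in \cite{MN} for uniformly differentiable data with bounded gradients. Here the gradients may be unbounded, and the formulas differ from the classical ones only in that case.

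Section \ref{secpre} fixes the notation. Sections \ref{secN} and \ref{secS} give the criteria for \eqref{N} and \eqref{S}, and Section \ref{secexc} studies the exceptional set. Section \ref{secopt} draws the consequences for optimality conditions. Section \ref{secdata} deals with structured data.

\section{Notation and preliminaries}\label{secpre}

Unless stated otherwise, $X$ is a real separated locally convex space, and $X^*$ carries the weak$^*$ topology. The origin of either space is $\theta$. We write $\Gamma_0(X)$ for the proper lower semicontinuous (lsc) convex functions, $\sigma_V$ for the support function of $V$, $\I_D$ for the indicator function of $D$, and $A^-$ for the negative polar cone of $A$. For a convex set $D\ni x$ we put
\[
K_D(x):=\R_+(D-x),\qquad \N_D(x):=K_D(x)^-.
\]
A \emph{ray} is a set $\R_+\nu$, and an \emph{open half-space} is a set $\{u\in X:\ip{\nu}{u}<0\}$, where $\nu\in X^*\setminus\{\theta\}$.

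We use two standard facts. The recession cone of the closed convex hull of a nonempty set $V\subset X^*$ is
\begin{equation}\label{rec}
[\cco\,V]_\infty=(\dom\sigma_V)^-.
\end{equation}
For $h\in\Gamma_0(X)$, $x\in\dom h$ and $\eps>0$, the set $\partial_\eps h(x)$ is nonempty and \cite[Theorem 2.4.11]{Za}
\begin{equation}\label{dir}
\sigma_{\partial_\eps h(x)}(u)=\inf_{s>0}\frac{h(x+su)-h(x)+\eps}{s}\qquad(u\in X).
\end{equation}

A \emph{family} always means a nonempty family $(f_t)_{t\in T}$ in $\Gamma_0(X)$, and $f$ denotes its supremum. Improper functions, which are allowed in \cite{CH}, are not considered. A \emph{domain} is the effective domain of some function in $\Gamma_0(X)$.

\begin{definiti}\label{defadm}
Weights $\alpha_{t,\eps}$, $t\in T$, $\eps>0$, are \emph{admissible} at $x\in\dom f$ if $\alpha_{t,\eps}=1$ for $t\in T_\eps(x)$, and
\[
\rho_{t,\eps}\le\alpha_{t,\eps}\le\frac{C_\eps}{1+g_t}\qquad(t\in T),
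\]
for some constants $C_\eps$ that stay bounded as $\eps\downarrow0$.
\end{definiti}

For fixed $\eps$, these are the conditions placed in \cite{CH} on the weights of the non-$\eps$-active functions. The weights \eqref{rho} are admissible, with $C_\eps=1+\eps$. For admissible weights we have
\begin{equation}\label{tol}
\partial_\eps(\alpha_{t,\eps}f_t)(x)=\alpha_{t,\eps}\,\partial_{\eps/\alpha_{t,\eps}}f_t(x)\qquad\text{and}\qquad \frac{\eps}{\alpha_{t,\eps}}\le2g_t+\eps .
\end{equation}
When $x$ and the weights are fixed, we abbreviate
\[
V_\eps:=A_\eps(x)\cup B_\eps(x),\qquad E_\eps:=A_\eps(x)+\eps(B_\eps(x)\cup\{\theta\}).
\]
Since $A_\eps(x)\ne\emptyset$, we have $\dom\sigma_{E_\eps}=\dom\sigma_{V_\eps}$.

\begin{lem}\label{lemeasy}
Let $x\in\dom f$ and let the weights be admissible.

$(i)$ We have $K_{\dom f}(x)\subset\dom\sigma_{V_\eps}$, $R_\eps(x)\subset\N_{\dom f}(x)$ and $S(x)\subset\partial f(x)$.

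$(ii)$ Suppose that $\ip{b}{u}>0$ for some $u\in\dom\sigma_{V_\eps}$ and $b\in\N_{\dom f}(x)$. Then \eqref{N} fails for this $\eps$. If $\partial f(x)\ne\emptyset$, then \eqref{S} fails too.
\end{lem}

\begin{proof}
$(i)$ Let $y\in\dom f$ and $c:=\max\{1,f(y)-f(x)\}$. The definition of the $\eps$-subdifferential gives
\begin{equation}\label{upper}
\sigma_{A_\eps(x)}(y-x)\le f(y)-f(x)+2\eps,\qquad \sigma_{V_\eps}(y-x)\le\sup_{t}\alpha_{t,\eps}(c+g_t)+\eps\le C_\eps c+\eps .
\end{equation}
This proves the first inclusion, and the second follows from \eqref{rec}. Moreover,
\[
\sigma_{E_\eps}(y-x)\le f(y)-f(x)+2\eps+\eps(C_\eps c+\eps),
\]
and the third inclusion follows on letting $\eps\downarrow0$.

$(ii)$ By \eqref{rec}, $b\notin R_\eps(x)$. The functional $\ip{\cdot}{u}$ is bounded above on $S(x)\subset\cco\,E_\eps$. It is not bounded above on a nonempty $\partial f(x)$, because $\partial f(x)+\R_+b\subset\partial f(x)$.
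\end{proof}

\begin{definiti}
A point $x$ of a convex set $D$ is \emph{regular} if $K_D(x)$ contains an open half-space.
\end{definiti}

Recall that a boundary point $x$ of a convex set $D$ with nonempty interior is \emph{smooth} if $\N_D(x)$ is a ray, and \emph{singular} otherwise.

\begin{lem}\label{lemreg}
If $\inte D\ne\emptyset$, the regular points of a convex set $D$ are its interior points and the smooth boundary points that belong to $D$. If $X$ is a Banach space and $D$ is a domain with a regular point, then $\inte D\ne\emptyset$.
\end{lem}

\begin{proof}
Put $K:=K_D(x)$. If $K\supset\{\ip{\nu}{\cdot}<0\}$, then $\N_D(x)\subset\R_+\nu$. Conversely, if $\N_D(x)\subset\R_+\nu$, then $\cl K\supset\{\ip{\nu}{\cdot}\le0\}$, and $\inte K=\inte(\cl K)$ when $\inte D\ne\emptyset$.

If $D=\dom\psi$ with $\psi\in\Gamma_0(X)$, then $K$ is the union of the closed sets $m\{v:\psi(x+v)\le\psi(x)+1\}$, $m\ge1$. The second assertion thus follows from Baire's theorem.
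\end{proof}

\section{The normal cone to the domain}\label{secN}

We start with two counterexamples. In both of them every function is active, so the weights play no role.

\begin{exam}\label{ex1}
On $\R$, let $f_k(y):=k^3y^2-k^2y$ for $k\ge1$. Then $f=\I_{\{0\}}$, so that $\partial f(0)=\N_{\dom f}(0)=\R$. On the other hand,
\[
\partial_\eps f_k(0)=\bigl[-k^2-2\sqrt{\eps k^3},\ -k^2+2\sqrt{\eps k^3}\,\bigr].
\]
Hence $R_\eps(0)=\left]-\infty,0\right]$ for every $\eps>0$. Taking $\eps=1/16$ gives $S(0)\subset\left]-\infty,-1/2\right]$. This contradicts Theorems 6, 9 and 12 and Corollary 13 of \cite{CH}.

The error is in \cite[Lemma 1]{CH}, where an identity between recession cones, valid for two sets, is applied under an infinite union. That lemma would imply that decreasing the weights creates no new recession directions. Here, however, $\eps k\in\partial_\eps(\eps k^{-1}f_k)(0)$ for all $k$.
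\end{exam}

\begin{exam}\label{ex2}
On $\R^2$, let $f_0\equiv0$ and $f_k(y):=\max\{-k^2y_1,\ ky_2-2\}$ for $k\ge1$. Then $f$ is the indicator function of the quadrant $\{y_1\ge0,\ y_2\le0\}$. For $u:=(1,1)$ we have $f_k(u/k)=-1$, and so $\sigma_{A_\eps(\theta)}(u)\le0$ for $\eps\le1$. Both formulas miss the normal $(0,1)$. Thus continuity of $f$ at some point, as assumed in \cite[Theorems 16 and 17]{CH}, does not suffice.
\end{exam}

In these examples the functions first decrease steeply along a direction $u$ and only then become large. Their $\eps$-subdifferentials record the descent but not what follows it. A steep descent along $u$ forces a steep ascent along $-u$, and this leads to the next lemma.

\begin{lem}\label{lemopp}
Let $x\in\dom f$, $K:=K_{\dom f}(x)$ and $\eps>0$, and let the weights be admissible. If $u\in\dom\sigma_{V_\eps}$ and $-u\in K$, then $u\in K$.
\end{lem}

\begin{proof}
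We may assume that $f(x)=0$ and, after rescaling $u$, that $x-u\in\dom f$. Put $c:=\max\{1,f(x-u)\}$, and choose $m>\max\{0,\sigma_{V_\eps}(u)\}$. Fix $t\in T$ and write $\alpha:=\alpha_{t,\eps}$. By convexity, for all $s>0$,
\[
\alpha\bigl(f_t(x+su)-f_t(x)\bigr)\ge s\alpha\bigl(f_t(x)-f_t(x-u)\bigr)\ge-s\alpha(g_t+c)\ge-sC_\eps c .
\]
By \eqref{dir}, there is $s_t>0$ such that
\[
\alpha\bigl(f_t(x+s_tu)-f_t(x)\bigr)+\eps<ms_t .
\]
The two inequalities give $s_t>\eps/(m+C_\eps c)$. Let
\[
r:=\min\Bigl\{\frac{\eps}{m+C_\eps c},\ \frac{\eps}{2m}\Bigr\},
\]
which does not depend on $t$. As $r<s_t$, convexity yields $\alpha(f_t(x+ru)-f_t(x))\le mr\le\eps/2$. Then \eqref{tol} gives
\[
f_t(x+ru)\le-g_t+\frac{\eps}{2\alpha}\le\frac\eps2 .
\]
Therefore $f(x+ru)\le\eps/2$, and $u\in K$.
\end{proof}

\begin{theo}\label{thmN}
Let $D\subset X$ be a domain and $x\in D$. The following are equivalent.

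$(i)$ For every family with $\dom f=D$, formula \eqref{N} holds at $x$ for all admissible weights.

$(ii)$ The cone $K_D(x)$ is dense in $X$, or $x$ is a regular point of $D$.

\noindent If $(ii)$ fails and $\eps_0>0$, there is a family of continuous convex functions with $\dom f=D$ for which, whatever the admissible weights, \eqref{N} fails at $x$ for all $\eps\le\eps_0$ and \eqref{S} fails at $x$.
\end{theo}

\begin{proof}
Write $K:=K_D(x)$.

\textbf{Step 1.} Assume $(ii)$. We claim that
\begin{equation}\label{bar}
\dom\sigma_{V_\eps}\subset\cl K .
\end{equation}
This is clear if $K$ is dense. Otherwise $K\supset\{\ip{\nu}{\cdot}<0\}$ for some $\nu\ne\theta$. Let $u\in\dom\sigma_{V_\eps}$. If $\ip{\nu}{u}\le0$, then $u\in\cl K$. If $\ip{\nu}{u}>0$, then $-u\in K$, and Lemma \ref{lemopp} gives $u\in K$. This proves \eqref{bar}. Taking polars and using Lemma \ref{lemeasy}$(i)$, we obtain \eqref{N}.

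\textbf{Step 2.} Assume that $(ii)$ fails. Since $K$ is not dense, there is $b\in\N_D(x)\setminus\{\theta\}$. Since $x$ is not regular, there is $u$ with
\[
\ip{b}{u}>0\qquad\text{and}\qquad-u\notin K .
\]
Choose $\psi\in\Gamma_0(X)$ with $\dom\psi=D$ and $\psi(x)=0$, and set $\Delta:=2+\eps_0$. We have $\psi(x-su)=+\infty$ for all $s>0$. Hence \eqref{dir} gives $\sigma_{\partial_1\psi(x)}(-u)=+\infty$.

For each continuous affine minorant $\ell$ of $\psi$, choose $s_\ell>0$ with $\ell(x+s_\ell u)\le1$. Then choose $a_\ell\in\partial_1\psi(x)$ with $s_\ell\ip{a_\ell}{u}\le-\Delta$, and define
\[
f_\ell:=\max\{\ip{a_\ell}{\cdot-x}-1,\ \ell-\Delta-2\}.
\]
Our family consists of these functions and the zero function. Its supremum satisfies
\[
\psi-\Delta-2\le f\le\max\{\psi,0\}.
\]
So $\dom f=D$ and $f(x)=0=\min f$. In particular, $\theta\in\partial f(x)$.

We have $f_\ell(x)=-1$ and $f_\ell(x+s_\ell u)\le-1-\Delta$. Hence $\ip{a}{u}\le0$ for all $a\in\partial_\Delta f_\ell(x)$. All gaps are at most $1$, so \eqref{tol} gives $\sigma_{V_\eps}(u)\le0$ for $\eps\le\eps_0$. Lemma \ref{lemeasy}$(ii)$ now proves the last assertion. In particular, $(i)$ fails.
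\end{proof}

\section{The subdifferential of the supremum}\label{secS}

For formula \eqref{S} there is one more obstruction, which depends on the affine hull of the domain.

\begin{theo}\label{thmS}
Let $D\subset X$ be a domain and $x\in D$.

$(i)$ If $x$ is regular, then \eqref{S} holds at $x$ for every family with $\dom f=D$ and all admissible weights.

$(ii)$ The same is true if $X$ is a Banach space, $\aff D=X$ and $K_D(x)$ is dense.

$(iii)$ If $\aff D\ne X$, there is a family with $\dom f=D$, all of whose members are active at $x$, such that $\theta\in\partial f(x)\setminus S(x)$.

\noindent Consequently, in a Banach space, \eqref{S} holds at $x$ for all families with $\dom f=D$ and all admissible weights if and only if $\aff D=X$ and $x$ satisfies condition $(ii)$ of Theorem \ref{thmN}.
\end{theo}

\begin{proof}
Write $K:=K_D(x)$. For $(i)$ and $(ii)$, fix $x^*\in\partial f(x)$, $\eps>0$ and $u\in\dom\sigma_{E_\eps}$, and let $\sigma:=\sigma_{A_\eps(x)}$. We have $\sigma\le\sigma_{E_\eps}$. By Lemma \ref{lemeasy}$(i)$ and the separation theorem, it is therefore enough to prove that
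\begin{equation}\label{goal}
\ip{x^*}{u}\le\sigma(u).
\end{equation}
Applying \eqref{hlz} with a subspace $L$ that contains $x$ and $v$, we see that
\begin{equation}\label{onK}
\ip{x^*}{v}\le\sigma(v)\qquad\text{for all }v\in K .
\end{equation}

$(i)$ By \eqref{bar}, $u\in\cl K$. Take $v\in\inte K$. For $\eta>0$ we have $u+\eta v\in K$, and so \eqref{onK} gives
\[
\ip{x^*}{u+\eta v}\le\sigma(u)+\eta\sigma(v).
\]
As $\sigma(v)$ is finite by \eqref{upper}, letting $\eta\downarrow0$ yields \eqref{goal}.

$(ii)$ The set $Q:=\{v:\|v\|\le1,\ f(x+v)\le f(x)+1\}$ is closed and convex, contains $\theta$, and satisfies $\R_+Q=K$. Since $K-K=X$, the set $Q-Q$ is absorbing. It is the range of the multifunction $v\mapsto v-Q$, $v\in Q$, whose graph is closed and convex. By the Robinson--Ursescu theorem \cite{Rob}, $Q-Q$ is a neighborhood of $\theta$.

Let $\eta>0$. Because $K$ is dense, we can write $u=v+\eta(q_1-q_2)$ with $v\in K$ and $q_1,q_2\in Q$. Then $u+\eta q_2\in K$, and \eqref{onK} and \eqref{upper} give
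\[
\ip{x^*}{u}\le\sigma(u)+\eta\sigma(q_2)-\eta\ip{x^*}{q_2}\le\sigma(u)+\eta(1+2\eps+\|x^*\|).
\]
Again \eqref{goal} follows.

$(iii)$ Take $u\notin\operatorname{span}(D-D)$ and $\psi\in\Gamma_0(X)$ with $\dom\psi=D$. Replacing $\psi$ by $\max\{\psi,\psi(x)\}$, we may assume that $x$ minimizes $\psi$. Define
\[
f_k(y):=\min_{|s|\le1/k}\{\psi(y-su)-k^2s\},\qquad k\ge1 .
\]
These functions are proper and convex, and they are lsc because $s$ ranges over a compact set. For each $y$ there is at most one $s\in\R$ with $y-su\in D$. It follows that $f_k=\psi$ on $D$ and that $f=\psi$. In particular, $\theta\in\partial f(x)$.

If $a\in\partial_{1/2}f_k(x)$, testing at $x+u/k$ gives $\ip{a}{u}\le-k^2+k/2\le-1/2$. As $B_{1/2}(x)=\emptyset$, we conclude that $\theta\notin S(x)$.

The final statement follows from $(i)$--$(iii)$ and the last assertion of Theorem \ref{thmN}.
\end{proof}

\section{The exceptional set}\label{secexc}

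The \emph{exceptional set} of a family is the set of points of $\dom f$ at which \eqref{N} or \eqref{S} fails for some admissible weights.

\begin{cor}\label{corae}
If $\inte(\dom f)\ne\emptyset$, the exceptional set consists of singular boundary points of $\dom f$. In particular, under this assumption:

$(i)$ if $X=\R^n$, $n\ge2$, it has $\sigma$-finite $(n-2)$-dimensional Hausdorff measure;

$(ii)$ if $X$ is a separable Banach space, it is meager in the boundary of $\dom f$.
\end{cor}

\begin{proof}
The first assertion follows from Lemma \ref{lemreg} and Theorems \ref{thmN} and \ref{thmS}. The singular points of a closed convex set with nonempty interior have property $(i)$ by the theorem of Anderson and Klee \cite{AK} (see also \cite[Section 2.2]{Sch}). They have property $(ii)$ by Mazur's theorem \cite{Ma}.
\end{proof}

The counterexamples in Theorem \ref{thmN} were adapted to one point. We now construct a single family that treats all points at once, including the case where the singular points are dense in the boundary. The tolerances allowed below are far more general than those in \eqref{tol}.

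\begin{theo}\label{thmsharp}
Let $D$ be a nonempty closed convex subset of a separable Banach space $X$, and let $\varphi_k:\R_+\to\R_+$, $k\ge1$, be nondecreasing functions. There are Lipschitz convex functions $f_k$, $k\ge0$, with $f_0\equiv0$ and $\sup_kf_k=\I_D$, that have the following property.

For each $x\in D$ with $\N_D(x)\ne\{\theta\}$ there is $\nu(x)\in\N_D(x)\setminus\{\theta\}$ such that, for every $u$ with $\ip{\nu(x)}{u}<0$,
\begin{equation}\label{hidden}
\ip{a}{u}\le0\qquad\text{for all }a\in\partial_{\varphi_k(g_k)}f_k(x)\text{ and all sufficiently large }k .
\end{equation}
Here $g_k=-f_k(x)$ is the gap of $f_k$ at $x$.
\end{theo}

\begin{rem}[before the proof]
Tikhonov regularization selects the element of least norm of a convex set. We apply this idea to the faces of the polar of $D$. The penalty is made so steep that, within the prescribed tolerance, only functionals close to the selected one remain.
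\end{rem}

\begin{proof}
\textbf{Step 1.} Suppose that $D$ lies in a closed hyperplane. After a translation, $D\subset\ker b$ with $b\in X^*\setminus\{\theta\}$. Put $c_k:=\varphi_k(0)+1$ and
\[
f_k(y):=c_k\max\{-k^2\ip{b}{y},\ k\operatorname{dist}(y,D)-2\}.
\]
Then $f_k=0$ on $D$, and $f_k\to+\infty$ outside $D$. Take $\nu(x):=-b$. If $\|u\|=1$ and $\ip{b}{u}>0$, then $f_k(x+u/k)\le-c_k$ as soon as $k\ip{b}{u}\ge1$. This gives \eqref{hidden}.

From now on, $D$ lies in no closed hyperplane.

\textbf{Step 2. Selection of a normal.} We first find a point with trivial normal cone, by a classical argument. Let $(d_j)$ be dense in $D$. Choose $\lambda_j>0$ with $\sum_j\lambda_j=1$ and $\sum_j\lambda_j\|d_j\|<+\infty$. A normal to $D$ at $\sum_j\lambda_jd_j\in D$ is constant on $D$, and hence is zero. After a translation, we have $\theta\in D$ and $\N_D(\theta)=\{\theta\}$.

Let $P:=\{a\in X^*:\ip{a}{y}\le1\text{ for all }y\in D\}$. By the bipolar theorem, $D$ is the set of $y$ such that $\ip{a}{y}\le1$ for all $a\in P$. Every nonzero $b\in\N_D(x)$ satisfies $\ip{b}{x}>0$, since otherwise $b\in\N_D(\theta)$. Thus, when $\N_D(x)\ne\{\theta\}$, this cone is generated by the nonempty weak$^*$ closed convex set
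\[
F(x):=\{a\in P:\ip{a}{x}=1\}.
\]
With $(e_j)$ dense in the unit sphere of $X$, define
\[
q(a):=\|a\|+\sum_{j\ge1}2^{-j}\ip{a}{e_j}^2 .
\]
This function is strictly convex and has weak$^*$ compact sublevel sets. Let $\nu(x)$ be its unique minimizer on $F(x)$.

\textbf{Step 3. The functions.} For each $k\ge1$ there is a continuous, convex, strictly increasing function $\omega_k:\R_+\to[1,+\infty[$ such that
\begin{equation}\label{omega}
\omega_k(r)+\varphi_k(\omega_k(r))\le\omega_k(r+1/k)\qquad(r\ge0).
\end{equation}
Indeed, set $w_0:=1$ and $w_{j+1}:=2w_j+\varphi_k(w_j)$, and let $\omega_k$ be piecewise affine with $\omega_k(j/2k)=w_j$. The increments $w_{j+1}-w_j$ increase, so $\omega_k$ is convex. For $r\in[(j-1)/2k,\,j/2k]$, the left-hand side of \eqref{omega} is at most $w_{j+1}\le\omega_k(r+1/k)$.

Put $M_k:=k\,\omega_k(k+1)$, $P_k:=\{a\in P:q(a)\le k\}$ and
\[
f_k(y):=\max_{a\in P_k}\bigl\{M_k(\ip{a}{y}-1)-\omega_k(q(a))\bigr\}.
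\]
Each $f_k$ is convex, Lipschitz, and negative on $D$. If $y\notin D$, there is $a\in P$ with $\ip{a}{y}=1+\gamma$ and $\gamma>0$. For $k\ge q(a)$ we then have
\[
f_k(y)\ge\omega_k(k+1)(k\gamma-1),
\]
which tends to $+\infty$. With $f_0\equiv0$, it follows that $\sup_kf_k=\I_D$.

\textbf{Step 4. Their approximate subgradients.} Fix $x\in D$ with $\N_D(x)\ne\{\theta\}$, write $\nu:=\nu(x)$, and let $k\ge q(\nu)$. Set
\[
\pi_k(a):=M_k(1-\ip{a}{x})+\omega_k(q(a)),\qquad a\in P_k .
\]
Both summands are nonnegative, and
\[
g_k=\min_{P_k}\pi_k\le\pi_k(\nu)=\omega_k(q(\nu)).
\]
The function $M_k+\omega_k\circ q+\I_{P_k}$ is proper, convex and weak$^*$ lsc, so it equals $a\mapsto f_k^*(M_ka)$. Hence
\[
\partial_\delta f_k(x)=\{M_ka:\ a\in P_k,\ \pi_k(a)\le g_k+\delta\}.
\]
For $\delta=\varphi_k(g_k)$, every such $a$ satisfies $\pi_k(a)\le\omega_k(q(\nu)+1/k)$, by \eqref{omega}. Therefore
\begin{equation}\label{near}
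q(a)\le q(\nu)+\frac1k\qquad\text{and}\qquad0\le1-\ip{a}{x}\le\frac{\omega_k(k+1)}{M_k}=\frac1k .
\end{equation}

Suppose that \eqref{hidden} fails for some $u$. Then, for infinitely many $k$, there is $a_k\in P$ satisfying \eqref{near} and $\ip{a_k}{u}>0$. This sequence is bounded. Any weak$^*$ cluster point $a$ of it belongs to $F(x)$ and has $q(a)\le q(\nu)$, so $a=\nu$. Thus $\ip{\nu}{u}\ge0$, which completes the proof.
\end{proof}

\begin{cor}\label{corexact}
In Theorem \ref{thmsharp}, take $\varphi_k(g):=2g+k$. Then $R_\eps(x)\subset\R_+\nu(x)$ for all $x\in D$ with $\N_D(x)\ne\{\theta\}$, all $\eps>0$ and all admissible weights. Both \eqref{N} and \eqref{S} fail at every $x\in D$ such that $\N_D(x)$ is not contained in a ray. If $\inte D\ne\emptyset$, the exceptional set is exactly the set of singular points of $D$.
\end{cor}

\begin{proof}
For $k\ge\eps$, the tolerance in \eqref{tol} is at most $\varphi_k(g_k)$. Each single $f_k$ contributes a bounded set to $V_\eps$. Hence \eqref{hidden} shows that $\dom\sigma_{V_\eps}$ contains $\{\ip{\nu(x)}{\cdot}<0\}$, and \eqref{rec} gives the inclusion.

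If $b\in\N_D(x)\setminus\R_+\nu(x)$, there is $u$ with $\ip{\nu(x)}{u}<0<\ip{b}{u}$, and Lemma \ref{lemeasy}$(ii)$ applies. The last assertion follows from Corollary \ref{corae}.
\end{proof}

The next corollary shows that the failure lies in the information used, whatever the form of the formula.

\begin{cor}\label{corno}
Let $D$, $\varphi_k$ and $f_k$ be as in Theorem \ref{thmsharp}, and let $x\in D$ be such that $\N_D(x)$ is not contained in a ray. There are Lipschitz convex functions $\tilde f_k$, with $\tilde f_0=f_0$, such that
\[
\tilde f_k(x)=f_k(x)\quad\text{and}\quad\partial_\delta\tilde f_k(x)=\partial_\delta f_k(x)\qquad(k\ge1,\ 0\le\delta\le\varphi_k(g_k)),
\]
while their supremum $\tilde f$ satisfies $\partial\tilde f(x)\ne\partial f(x)$ and $\N_{\dom\tilde f}(x)\ne\N_{\dom f}(x)$.
\end{cor}

\begin{proof}
For $k\ge1$, let $W_k:=\partial_{\varphi_k(g_k)}f_k(x)$ and
\[
\tilde f_k:=\sup_{a\in W_k}\{\ip{a}{\cdot}-f_k^*(a)\}.
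\]
Then $\tilde f_k\le f_k$, with equality at $x$ because $\partial f_k(x)\ne\emptyset$. Hence $\partial_\delta\tilde f_k(x)\subset\partial_\delta f_k(x)$. Conversely, let $a\in\partial_\delta f_k(x)$ with $\delta\le\varphi_k(g_k)$. The affine function $\ip{a}{\cdot}-f_k^*(a)$ minorizes $\tilde f_k$, and its value at $x$ is at least $\tilde f_k(x)-\delta$. So $a\in\partial_\delta\tilde f_k(x)$.

Choose $b\in\N_D(x)$ and $u$ with $\ip{\nu(x)}{u}<0<\ip{b}{u}$. We have $\tilde f_k(x+u)\le f_k(x)+\sigma_{W_k}(u)$, and this is bounded above in $k$ by \eqref{hidden}. Thus $x+u\in\dom\tilde f$. Large multiples of $b$ therefore belong neither to $\partial\tilde f(x)$ nor to $\N_{\dom\tilde f}(x)$, although they belong to $\partial f(x)=\N_D(x)$.
\end{proof}

\section{Optimality conditions}\label{secopt}

Consider the program
\[
(\mathtt P)\qquad\inf\ p(y)\quad\text{subject to}\quad f_t(y)\le0,\ t\in T,
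\]
where $p:X\to\R$ is continuous and convex and $(f_t)_{t\in T}$ is a family. The \emph{Slater condition} means that $f(\hat x)<0$ for some $\hat x$. Conditions of the kind proposed in \cite[Theorem 14]{CH} are valid at regular points.

\begin{theo}\label{thmopt}
Assume the Slater condition. Let $x$ be feasible, fix $\eps>0$ and admissible weights, and suppose that \eqref{N} and \eqref{S} hold at $x$, as is the case when $x$ is a regular point of $\dom f$. Then $x$ solves $(\mathtt P)$ if and only if one of the following holds:

$(a)$ $\theta\in\partial p(x)+R_\eps(x)$;

$(b)$ $f(x)=0$ and $\theta\in\partial p(x)+\lambda S(x)$ for some $\lambda>0$.
\end{theo}

\begin{proof}
We apply the Kuhn--Tucker theorem \cite[Section 2.9]{Za} to the single constraint $f\le0$. It states that $x$ is optimal if and only if $\theta\in\partial(p+\lambda f)(x)$ for some $\lambda\ge0$ with $\lambda f(x)=0$, where $0f:=\I_{\dom f}$. Since $p$ is continuous, the sum rule applies. It remains to substitute \eqref{N} when $\lambda=0$, and \eqref{S} when $\lambda>0$.
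\end{proof}

Although the exceptional set is small when the domain has interior points, it may contain the solutions of almost all linear problems.

\begin{exam}
Let $D\subset\R^n$, $n\ge2$, be a polytope with nonempty interior, and let $(f_k)$ be the sequence of Corollary \ref{corexact}. The constraints $f_k-1\le0$ define $D$. Their supremum is $\I_D-1$, so the Slater condition holds and alternative $(b)$ never occurs.

A linear function $\ip{c}{\cdot}$ attains its minimum over $D$ at a vertex $x$, and there $(a)$ requires $-c\in\R_+\nu(x)$. Hence, for all $c$ outside finitely many rays, some optimal point violates both $(a)$ and $(b)$. This disproves \cite[Theorem 14]{CH}.
\end{exam}

\section{Additional structure on the data}\label{secdata}

We now allow any shape of the domain and restrict the functions instead.

\begin{definiti}\label{defC}
Let $\mathcal C$ be a class of continuous convex functions $X\to\R$ that is stable under multiplication by positive numbers and addition of constants. We call $\mathcal C$ \emph{$C^1$-compact} if every finite-dimensional subspace of $X$ is contained in a finite-dimensional subspace $L$ with the following property: each sequence in $\mathcal C$ that is uniformly bounded on some nonempty open subset of $L$ has a subsequence converging, locally uniformly on $L$, to a differentiable function.
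\end{definiti}

For $X=\R^n$, only $L=\R^n$ has to be considered. Constant sequences show that the members of a $C^1$-compact class are G\^ateaux differentiable.

The continuous convex polynomials of degree at most $d$ form such a class. Indeed, their restrictions to $L$ lie in a finite-dimensional space of polynomials, on which the maximum of the absolute value over any ball is a norm. For the same reason, so do the convex members of any finite-dimensional space of real analytic functions on $\R^n$ that contains the constants.

\begin{theo}\label{thmC}
Let all the $f_t$ belong to a $C^1$-compact class, and let $f$ be continuous at some point of $\dom f$. Then \eqref{N} and \eqref{S} hold at every $x\in\dom f$, for all admissible weights. Moreover, with
\[
G_\eps:=\{\nabla f_t(x):t\in T_\eps(x)\},\qquad H_\eps:=\{\alpha_{t,\eps}\nabla f_t(x):t\notin T_\eps(x)\},
\]
we have
\begin{equation}\label{grad}
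\N_{\dom f}(x)=[\cco(G_\eps\cup H_\eps)]_\infty\quad(\eps>0),\qquad
\partial f(x)=\bigcap_{\eps>0}\cco\bigl(G_\eps+\eps(H_\eps\cup\{\theta\})\bigr).
\end{equation}
\end{theo}

\begin{proof}
We may assume that $f(x)=0$. Let $f$ be continuous at $x_0\in\dom f$, and put $v:=x_0-x$. Fix $\eps>0$ and $u\in\dom\sigma_{G_\eps\cup H_\eps}$. By \eqref{tol}, there is $m>0$ such that
\begin{equation}\label{slope}
\ip{\nabla f_t(x)}{u}\le m(1+g_t)\qquad(t\in T).
\end{equation}
Let $\eta>0$ and $w:=u+\eta v$. The numbers $\sigma_{G_\eps}(v)$ and $\sigma_{G_\eps}(w)$ are finite, by \eqref{upper}.

\textbf{Step 1.} We claim that the directional derivative of $f$ satisfies
\begin{equation}\label{claim}
f'(x;w)\le\sigma_{G_\eps}(w).
\end{equation}
Otherwise, choose $\beta\in\R$ with $f'(x;w)>\beta>\sigma_{G_\eps}(w)$. Then there are $t_k\in T$ with
\[
f_{t_k}(x+w/k)>\beta/k\qquad(k\ge1).
\]
Take a subspace $L\supset\{x,x_0,u\}$ as in Definition \ref{defC}. Let $U$ be a closed ball of $L$, centered at $x_0$, on which $f$ is bounded above. Put
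\[
d_k:=1+\max_U|f_{t_k}|,\qquad h_k:=f_{t_k}/d_k .
\]
Along a subsequence, $d_k\to d\in[1,+\infty]$, and $h_k$ converges locally uniformly on $L$ to a differentiable convex function $h$. The gradients on $L$ then also converge locally uniformly \cite[Theorem 25.7]{Ro}.

Since $h_k(x)\le0$ and $h_k(x+w/k)>\beta/(kd_k)$, we obtain
\begin{equation}\label{lim}
h(x)=0,\qquad \frac{g_{t_k}}{d_k}\to0,\qquad
\ip{\nabla h(x)}{w}=\lim_kk\bigl(h_k(x+w/k)-h_k(x)\bigr)\ge\lim_k\frac{\beta}{d_k}.
\end{equation}

If $d<+\infty$, then $t_k\in T_\eps(x)$ for large $k$. So
\[
\beta\le\lim_k\ip{\nabla f_{t_k}(x)}{w}\le\sigma_{G_\eps}(w),
\]
contrary to the choice of $\beta$.

If $d=+\infty$, then $h\le0$ on $U$ and $\max_U|h|=1$. By \eqref{slope} and \eqref{lim}, we have $\ip{\nabla h(x)}{u}\le0\le\ip{\nabla h(x)}{w}$, and hence $\ip{\nabla h(x)}{v}\ge0$. The affine function $\ip{\nabla h(x)}{\cdot-x}$ on $L$ minorizes $h$, so it is nonpositive on $U$. It is also nonnegative at the center of $U$. Therefore it vanishes identically, and $h\ge0$. Thus $h=0$ on $U$, which is again a contradiction. This proves \eqref{claim}.

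\textbf{Step 2.} By \eqref{claim}, $w\in K_{\dom f}(x)$. Letting $\eta\downarrow0$, we get $u\in\cl K_{\dom f}(x)$. Since $G_\eps\cup H_\eps\subset V_\eps$, relation \eqref{rec} and Lemma \ref{lemeasy}$(i)$ give
\[
\N_{\dom f}(x)\subset[\cco(G_\eps\cup H_\eps)]_\infty\subset R_\eps(x)\subset\N_{\dom f}(x).
\]

Next, let $x^*\in\partial f(x)$. By \eqref{claim},
\[
\ip{x^*}{u+\eta v}\le\sigma_{G_\eps}(u)+\eta\sigma_{G_\eps}(v),
\]
and so $\ip{x^*}{u}\le\sigma_{G_\eps}(u)$. This holds for every $u$ at which the support function of $G_\eps+\eps(H_\eps\cup\{\theta\})$ is finite. By separation,
\[
x^*\in\cco\bigl(G_\eps+\eps(H_\eps\cup\{\theta\})\bigr)\subset\cco\,E_\eps .
\]
We conclude by intersecting over $\eps$ and using $S(x)\subset\partial f(x)$.
\end{proof}

Example \ref{ex1} shows that the continuity assumption cannot be dropped, even for quadratic data. The assumption on the class is necessary in the following sense.

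\begin{theo}\label{thmCconv}
Let $n\ge2$. Let $\mathcal C$ be a class of convex functions $\R^n\to\R$ that contains the affine functions and is stable under positive multiples, translations of the variable and addition of affine functions. The following are equivalent.

$(i)$ The class $\mathcal C$ is $C^1$-compact.

$(ii)$ For every family in $\mathcal C$ with $\inte(\dom f)\ne\emptyset$, formula \eqref{N}, with the weights \eqref{rho}, holds on $\dom f$.

$(iii)$ The same is true of formula \eqref{S}.
\end{theo}

\begin{proof}
By Theorem \ref{thmC}, $(i)$ implies $(ii)$ and $(iii)$. Assume that $(i)$ fails. We construct $f_j\in\mathcal C$ and $s_j>0$, for $j\ge1$, and vectors $u,b$ such that, with $D:=\dom(\sup_jf_j)$,
\begin{equation}\label{want}
f_j(\theta)=0,\qquad f_j(s_ju)\le-j,\qquad\inte D\ne\emptyset,\qquad b\in\N_D(\theta),\qquad\ip{b}{u}>0 .
\end{equation}
This suffices. Add the zero function to the family, so that $\theta\in\partial f(\theta)$. All functions are active at $\theta$, and $\sigma_{\partial_\eps f_j(\theta)}(u)\le0$ for $j\ge\eps$. The finitely many remaining sets $\partial_\eps f_j(\theta)$ are bounded. Thus $u\in\dom\sigma_{V_\eps}$, and Lemma \ref{lemeasy}$(ii)$ shows that $(ii)$ and $(iii)$ fail.

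\textbf{Step 1.} There is a sequence $(h_k)$ in $\mathcal C$, uniformly bounded on a ball, with no subsequence converging locally uniformly to a differentiable function. By convexity, it is uniformly bounded below on every bounded set. After passing to a subsequence, it has a limit in $\R\cup\{+\infty\}$ at each rational point.

Let $\Omega\ne\emptyset$ be the interior of the convex hull of the rational points where this limit is finite. On $\Omega$, the sequence converges locally uniformly to a finite convex function $h$ \cite[Theorem 10.8]{Ro}. At the rational points outside $\cl\Omega$, it tends to $+\infty$.

\textbf{Step 2.} Suppose that $\Omega\ne\R^n$. Take a boundary point $z$ of $\Omega$, a nonzero $b\in\N_{\cl\Omega}(z)$, and a point $y_0\in\Omega$. Since $n\ge2$, there is a vector $e$, not collinear with $b$, such that $\ip{e}{y_0-z}>0$. Choose $u$ with $\ip{b}{u}>0$ and $\ip{e}{u}>0$.

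Take rational points $z_j\in\Omega$ converging to $z$, and $s_j>0$ with $z_j+s_ju\in\Omega$. Choose $M_j>0$ so large that
\[
h_k(z_j+s_ju)-h_k(z_j)-M_js_j\ip{e}{u}\le-j\qquad\text{for all }k .
\]
Fix an enumeration of the rational points, and define
\[
f_j(y):=h_{k(j)}(z_j+y)-h_{k(j)}(z_j)-M_j\ip{e}{y}.
\]
Here $k(j)$ is chosen so large that $f_j(y)\ge j$ for each of the first $j$ rational points $y$ that satisfies $z_j+y\notin\cl\Omega$.

For $y$ in a small ball around $y_0-z$, we have $\ip{e}{y}>0$, and $z_j+y$ lies in a fixed compact subset of $\Omega$ for large $j$. Also, $h_{k(j)}(z_j)$ is bounded below. So this ball is contained in $D$.

If $y$ is rational and $\ip{b}{y}>0$, then $z_j+y\notin\cl\Omega$ for large $j$, and hence $y\notin D$. As $D$ is convex with nonempty interior, it follows that $b\in\N_D(\theta)$. Thus \eqref{want} holds.

\textbf{Step 3.} Suppose that $\Omega=\R^n$. Then $h$ is not differentiable at some point. By the stability properties of $\mathcal C$, we may assume that this point is $\theta$ and that $h(\theta)=0$.

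Choose points $z_j\to\theta$ at which $h$ is differentiable, with $\nabla h(z_j)\to a\in\partial h(\theta)$, and choose $b\in\partial h(\theta)\setminus\{a\}$. Add to $h$ and to all the $h_k$ a large multiple of a linear function whose gradient is not collinear with $b-a$. We may then assume that $a$ and $b$ are linearly independent and that $\theta\notin\partial h(\theta)$.

Take $u$ with $\ip{a}{u}<0<\ip{b}{u}$. After discarding finitely many $z_j$ and renumbering, we have $\ip{\nabla h(z_j)}{u}<0$ for all $j$. So there are $s_j>0$, $\gamma_j\in\left]0,1\right]$ and $k(j)\ge j$ such that
\[
h_{k(j)}(z_j+s_ju)\le h_{k(j)}(z_j)-\gamma_j .
\]
Define
\[
f_j:=\frac{j}{\gamma_j}\bigl(h_{k(j)}(z_j+\cdot)-h_{k(j)}(z_j)\bigr).
\]
The expression in parentheses converges pointwise to $h$, and $j/\gamma_j\to+\infty$. Therefore
\[
\{h<0\}\subset D\subset\{h\le0\}\subset\{\ip{b}{\cdot}\le0\}.
\]
The open set $\{h<0\}$ is nonempty because $\theta\notin\partial h(\theta)$. So \eqref{want} holds in this case too.
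\end{proof}

Theorems \ref{thmopt} and \ref{thmC} give optimality conditions that use only the values and gradients of the data at the reference point.

\begin{cor}
In $(\mathtt P)$, let $X=\R^n$, let $p$ be differentiable, and let the $f_t$ be convex polynomials of bounded degree, indexed by an arbitrary set. Assume the Slater condition and $\inte(\dom f)\ne\emptyset$. Define $G_\eps$ and $H_\eps$ with the weights \eqref{rho}. A feasible point $x$ is optimal if and only if either $-\nabla p(x)\in[\cco(G_1\cup H_1)]_\infty$, or $f(x)=0$ and
\[
-\nabla p(x)\in\lambda\bigcap_{\eps>0}\cco\bigl(G_\eps+\eps(H_\eps\cup\{\theta\})\bigr)\qquad\text{for some }\lambda>0 .
\]
\end{cor}

\section{Concluding remarks}

Weights computed from the gaps cannot give a supremum rule for all convex families. By Corollary \ref{corno}, any rule of that generality needs further information, such as the normal cones in \eqref{hlz} or the unrestricted tolerances of \cite{HS,PA}.

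When the supremum is continuous at some point of its domain, the weighted formulas nevertheless hold at every smooth boundary point of the domain for arbitrary proper lsc convex data. For $C^1$-compact data they hold at every point. Theorems \ref{thmN}, \ref{thmsharp} and \ref{thmCconv} specify the sense in which these two ranges cannot be enlarged.

One case of the pointwise problem is left open here. It concerns formula \eqref{S} in spaces that are not Banach, at non-regular points where the cone of feasible directions is dense and spans the space.

\end{document}
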